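# A Short Proof of Bounded Regret in Stochastic Linear Contextual Bandits with Diverse Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Wu, Yang and Shen (2020) that LinUCB-d has bounded expected regret when the contexts are diverse. Earlier proofs of such results count the suboptimal pulls and then apply a concentration inequality to the contexts. We need neither step. Whenever the estimates are good, the confidence width of the pulled arm controls that of the optimal arm. The elliptical potential lemma then bounds a moment of the last time at which a suboptimal arm is pulled with good estimates. We recover both regret bounds of Wu et al., for the same algorithm and assumptions, and with only logarithmic dependence on the diversity parameter.

## 1 Introduction

A recommender system or a clinical trial has to fit each decision to the individual it serves. Linear contextual bandits model this task: the learner sees a context, pulls an arm, and receives a noisy reward that is linear in a known feature vector. When the best arm is separated from the others by a gap, the textbook analysis of optimistic algorithms gives $O(\log^2 T)$ regret over $T$ time slots (Dani et al., 2008; Abbasi-Yadkori et al., 2011). That analysis has two ingredients, a confidence bound and the elliptical potential lemma.

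Wu et al. (2020) and Hao et al. (2020) showed that the regret is in fact bounded if the feature vectors of the optimal arms span the space. Their proofs, and the later one of Papini et al. (2021), share a plan. They show that suboptimal pulls are rare, infer that the learner's data resemble the data of the optimal policy, and show that the latter grow linearly in every direction. They then locate a time after which this growth rules out further errors.

In this paper, we show that the two textbook ingredients suffice. Our contributions are the following.

First, we observe that with good estimates, the squared width of the optimal arm at time $t$ is at most $O(\log t)$ times that of the pulled arm (Proposition 1). The elliptical potential therefore controls the widths of the optimal arms, whether or not they are pulled.

Second, we use this comparison to bound a moment of the time of the last error made with good estimates (Lemma 3). The context distribution enters through a single expectation.

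Third, we derive Theorems 1 and 2 of Wu et al. from this lemma by Jensen's inequality, with explicit constants. The appendices prove everything we use, including the two textbook ingredients.

## 2 Problem Formulation

We use the model of Wu et al. (2020). There are $K\ge2$ arms, and arm $a\in[K]$ has an unknown parameter $\theta(a)\in\mathbb R^d$. At time $t$ the learner sees a context $c_t\in\mathcal C$, pulls an arm $a_t$, and receives
$$y_t=r(a_t,c_t)+\eta_t,\qquad r(a,c):=\theta(a)^\top x(a,c),$$
where the feature vectors $x(a,c)\in\mathbb R^d$ are known. Let $\mathcal C_a$ be the set of contexts under which $a$ is strictly better than every other arm. Let $\mathcal H_t$ be the $\sigma$-field generated by the first $t-1$ time slots, and let $\mathcal F_t$ be generated by $\mathcal H_t$, $c_t$ and $a_t$.

**Assumption 1.**

1. **Bounded parameters:** $\|\theta(a)\|_2\le s$ and $\|x(a,c)\|_2\le l$ for all $a,c$.
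2. **Minimum reward gap:** Every context $c$ lies in some $\mathcal C_a$, and then $r(a,c)-r(b,c)\ge\Delta>0$ for all $b\ne a$.
3. **Conditionally 1-subgaussian noise:** $\mathbb E[\eta_t\mid\mathcal F_t]=0$ and $\mathbb E[e^{u\eta_t}\mid\mathcal F_t]\le e^{u^2/2}$ for all real $u$.
4. **Stochastic context arrivals:** $c_t$ is drawn from a fixed distribution $\nu$, independently of $\mathcal H_t$.
5. **Diverse contexts:** For every $a$, the matrix $\Sigma_a:=\mathbb E_{c\sim\nu}\big[x(a,c)x(a,c)^\top\mathbf 1\{c\in\mathcal C_a\}\big]$ is positive definite.

This is Assumption 1 of Wu et al. with the usual conventions written out: the best arm is unique, the subgaussian bound is two-sided, and each context is a fresh draw. They state item 5 for the conditional expectation $\Sigma_a/\nu(\mathcal C_a)$, which is equivalent.

Let $a_t^*$ be the best arm under $c_t$, and let $\Delta_t:=r(a_t^*,c_t)-r(a_t,c_t)$. The regret $R_T:=\sum_{t=1}^T(r(a_t^*,c_t)-y_t)$ satisfies $\mathbb E[R_T]=\mathbb E\big[\sum_{t=1}^T\Delta_t\big]$. Both $\Delta$ and $\Delta_t$ are at most $2ls$.

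Our bounds involve the constants
$$\lambda_*:=\frac1{l^2}\min_a\lambda_{\min}(\Sigma_a),\qquad \gamma:=\frac{4(l^2s^2+2d+4)}{\Delta^2}\ge1,\qquad \Lambda:=\log\frac{500Kd\gamma^2}{\lambda_*}.$$
As in Wu et al., $O(\cdot)$ hides factors that depend only on $ls$. We write $\|x\|_A^2:=x^\top Ax$.

## 3 Algorithm

We state LinUCB-d in its ridge regression form. Appendix B checks that this agrees with the original description.

> **Algorithm 1: LinUCB-d (Wu et al., 2020).** For $t=1,\dots,T$:
>
> 1. Observe $c_t$. Set $f(t)=1+t\log^2t$ and $\alpha_t=ls+\sqrt{(2+d)\log f(t)}$.
> 2. For each arm $a$, compute
> $$V_t(a)=l^2I+\sum_{\tau<t:\,a_\tau=a}x(a,c_\tau)x(a,c_\tau)^\top,\qquad \hat\theta_t(a)=V_t(a)^{-1}\sum_{\tau<t:\,a_\tau=a}y_\tau\,x(a,c_\tau),$$
> $$\hat r_t(a)=\hat\theta_t(a)^\top x(a,c_t),\qquad \hat\sigma_t(a)=\|x(a,c_t)\|_{V_t(a)^{-1}}.$$
> 3. Pull an arm $a_t$ that maximizes $\hat r_t(a)+\alpha_t\hat\sigma_t(a)$, and observe $y_t$.

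We call $\hat\sigma_t(a)$ the *width* of arm $a$. It is at most $1$, because $V_t(a)\succeq l^2I$. The estimates at time $t$ are *good* if $|\hat r_t(a)-r(a,c_t)|\le\alpha_t\hat\sigma_t(a)$ for every $a$, and *bad* otherwise. The following observation is proved in Appendix A.

**Proposition 1.** *If the estimates at time $t$ are good, then*
$$(\Delta_t/\Delta)^2\le\gamma\log(et)\,\hat\sigma_t^2(a_t),\tag{1}$$
$$\hat\sigma_t^2(a_t^*)\le\gamma\log(et)\,\hat\sigma_t^2(a_t).\tag{2}$$

**Remark:** Inequality (1) is the usual consequence of optimism. Inequality (2) is the one that shortens the analysis. It holds because the pulled arm is either the optimal arm or a suboptimal one, and a suboptimal arm is pulled only if its width is large. Diversity bounds the left side of (2) from below on average, and the elliptical potential bounds sums of the right side from above.

## 4 Analysis: Finite Contexts

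Suppose first that $\nu$ is uniform on $n$ contexts. For each arm $a$, consider the $d\times d$ matrices $\Phi$ whose columns are the vectors $x(a,c)$ for $d$ distinct contexts in $\mathcal C_a$. Let $\bar\Phi_a$ maximize $\lambda_{\min}(\Phi^\top\Phi)$ among them, and set
$$\lambda_0:=\min_a\lambda_{\min}(\bar\Phi_a^\top\bar\Phi_a)>0,\qquad\delta:=l\sqrt{d/\lambda_0}.$$

**Theorem 1.** *Let Assumption 1 hold with $\nu$ uniform on $n$ contexts. For every $T$, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le 6Kls+4Kn\gamma\Delta\Lambda .$$
*Moreover $\lambda_*\ge d/(n\delta^2)$, and consequently*
$$\mathbb E[R_T]=O\left(K+\frac{dn(K+\delta^2)}{\Delta^2}\log\frac{dn(K+\delta^2)}{\Delta^2}\right).$$

The last bound is Theorem 1 of Wu et al., with $K$ in place of their additive term $Kdn^2$.

### 4.1 Sketch of the Proof of Theorem 1

The full proof is in Appendix C. For a set $\mathcal S$ of time slots, write $R(\mathcal S):=\sum_{t\in\mathcal S}\Delta_t$. Two sets account for all the regret.

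**Bad estimates.** Let $\mathcal B_T$ be the set of $t\le T$ with bad estimates. The standard confidence bound gives $\mathbb E|\mathcal B_T|\le3K$ (Lemma 1).

**Suboptimal pulls with good estimates.** Let
$$\mathcal D_T:=\{t\le T: t\notin\mathcal B_T,\ a_t\ne a_t^*\},\qquad L:=\max(\mathcal D_T\cup\{1\}).$$
To control $L$, we consider
$$w_t:=\max_a\frac{l^2}{\lambda_{\min}(V_t(a))},\qquad Z:=\sum_{t=1}^T\frac{w_t}{\sqrt t},\tag{3}$$
and argue in three steps.

1. By diversity, $\lambda_*\mathbb E[w_t]\le\mathbb E[\hat\sigma_t^2(a_t^*)]$. Hence (2) and the elliptical potential (Lemma 2) bound $\mathbb E[Z]$ independently of $T$.
2. By (1), $w_L$ is at least of order $1/\log(eL)$. Since $w_t$ is nonincreasing, $Z$ is at least of order $L^{1/4}$. So $\mathbb E[L^{1/4}]$ is bounded (Lemma 3).
3. Each arm-context pair contributes at most $\gamma\Delta\log(eL)$ to $R(\mathcal D_T)$. Jensen's inequality finishes the proof.

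## 5 Analysis: General Context Arrivals

Steps 1 and 2 hold for every $\nu$. In step 3, we replace the count over arm-context pairs by the textbook $O(\log^2)$ regret bound, evaluated at time $L$.

To compare with Wu et al., we recall their parameters. For each arm $a$, take an invertible $d\times d$ matrix $\Phi_a$ with columns $\phi_a^{(1)},\dots,\phi_a^{(d)}$, and set
$$\lambda_0:=\min_a\lambda_{\min}(\Phi_a^\top\Phi_a),\qquad\delta:=l\sqrt{d/\lambda_0},\qquad\rho:=\tfrac12\sqrt{\lambda_0/d}.$$
Let $p>0$ satisfy
$$\mathbb P_{c\sim\nu}\big[c\in\mathcal C_a,\ \|x(a,c)-\phi_a^{(i)}\|_2\le\rho\big]\ge p\quad\text{for all }a,i.\tag{4}$$
Wu et al. define $p$ as the least probability of a *meta-context*. Their meta-context with index $(a,i)$ is a subset of the event in (4), so (4) holds for each of their valid choices.

**Theorem 2.** *Let Assumption 1 hold. For every $T$, Algorithm 1 satisfies*
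$$\mathbb E[R_T]\le6Kls+32Kd\gamma\Delta\Lambda^2 .$$
*Moreover $\lambda_*\ge p/(4\delta^2)$ for any $\{\Phi_a\}$ and $p$ satisfying (4), and consequently*
$$\mathbb E[R_T]=O\left(K+\frac{d(2\delta^2+Kd)}{\Delta^2p}\log^2\frac{d(2\delta^2+Kd)}{\Delta^2p}\right).$$

The proof is in Appendix D. The last bound is Theorem 2 of Wu et al., with $K$ in place of their additive term $Kd/p^2$.

**Remark:** The first bound is $O(K+Kd^2\Lambda^2/\Delta)$, so $p$ and $\delta$ need only appear inside the logarithm. The matrices $\Phi_a$ play no part in its proof. They serve only to translate it into the original parameters.

## 6 Related Work

LinUCB is due to Li et al. (2010), and several steps below come from its standard analysis. Lemma 1 is a fixed-time form of the self-normalized bound of Abbasi-Yadkori et al. (2011), proved by the same Gaussian mixture argument that they and Wu et al. use. The elliptical potential lemma and the inequality $\Delta_t\le\Delta_t^2/\Delta$ appear in Dani et al. (2008) and Abbasi-Yadkori et al. (2011). The count over arm-context pairs is the UCB argument of Auer et al. (2002), which Wu et al. use in their Lemma 3.

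The theorems reproved here, and the set $\mathcal B_T$, are due to Wu et al. (2020). Their analysis has eleven lemmas. It splits time into dyadic frames and treats four kinds of error events. For general contexts, it also builds empirical bases from meta-contexts and bounds their perturbation.

Hao et al. (2020, Theorem 3.9) concurrently proved bounded regret for a shared parameter and finitely many contexts. Their argument is brief, but it gives no explicit bound and uses confidence sets with failure probability $1/t^3$.

The simplest quantitative proof we know is that of Papini et al. (2021, Lemma 2), which develops the argument of Hao et al. Tirinzoni et al. (2022, Lemma F.1) extend its eigenvalue bound. Two ideas from this line of work remain in our proof: errors stop once the least eigenvalue of the design matrix is large, and the logarithmic regret bound can be evaluated at the time they stop. In particular, logarithmic dependence on the diversity parameter already appears in the high-probability bound of Papini et al. The table lists what each proof needs beyond the confidence bound and the elliptical potential lemma.

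| Step | Wu et al. | Papini et al. | This paper |
|---|---|---|---|
| Link to the optimal arms | Count suboptimal pulls and subtract them | Count suboptimal pulls and subtract them | Inequality (2) |
| Use of random contexts | Hoeffding's inequality in each frame and meta-context | Matrix concentration, uniformly in time | One expectation, (7) |
| End of the errors | Solve an implicit inequality for a threshold time | Solve an implicit inequality for a threshold time | $L^{1/4}\le4\gamma Z$ |
| Expected regret | Sum failure probabilities over frames | Modified proof, with failure probability of order $1/t^3$ | Jensen's inequality |

To our knowledge, the use of (2) and of the sum $Z$ to bound the time of the last error is new.

## 7 Conclusions

Bounded regret under diverse contexts follows from the same two facts as the usual logarithmic regret bound, once the width of the optimal arm is compared with that of the pulled arm. One moment bound covers both finite and general context sets. It yields the bounds of Wu et al. without any concentration inequality for the contexts.

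---

# Supplementary Material

## A Proof of Proposition 1

For $t\ge1$ we have $\log t\le\sqrt t-1/\sqrt t$, so $f(t)\le1+(t-1)^2\le t^2$. The Cauchy–Schwarz inequality then gives
$$4\alpha_t^2\le4(l^2s^2+2d+4)(1+\log t)=\gamma\Delta^2\log(et).$$
With good estimates, the choice of $a_t$ implies
$$r(a_t^*,c_t)\le\hat r_t(a_t^*)+\alpha_t\hat\sigma_t(a_t^*)\le\hat r_t(a_t)+\alpha_t\hat\sigma_t(a_t)\le r(a_t,c_t)+2\alpha_t\hat\sigma_t(a_t).$$
Thus $\Delta_t^2\le4\alpha_t^2\hat\sigma_t^2(a_t)$, which proves (1).

If $a_t=a_t^*$, then (2) holds because $\gamma\log(et)\ge1$. Otherwise $\Delta_t\ge\Delta$. Then the right side of (2) is at least $1$ by (1), while the left side is at most $1$. ∎

## B The Two Descriptions of LinUCB-d

Wu et al. note the following equivalence in their Appendix B. Fix $a$ and $t$, and write $x=x(a,c_t)$.

Let $X$ have one column $x(a,c)$ for each context seen so far, followed by $d$ dummy columns $le_1,\dots,le_d$. Let the diagonal matrix $N$ record how often $a$ was pulled under each context, with entries $1$ for the dummy columns. Let the vector $\mathbf s$ record the corresponding reward sums, with entries $0$ for the dummy columns. With $N^+$ denoting the pseudo-inverse, the original description is
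$$V=XNX^\top,\qquad\beta=NX^\top V^{-1}x,\qquad\hat r_t(a)=\mathbf s^\top N^+\beta,\qquad\hat\sigma_t^2(a)=\beta^\top N^+\beta.$$
Here $V=V_t(a)$. Since $\mathbf s^\top N^+N=\mathbf s^\top$ and $NN^+N=N$, we get $\hat r_t(a)=(V^{-1}X\mathbf s)^\top x$ and $\hat\sigma_t^2(a)=x^\top V^{-1}x$. These are the quantities in Algorithm 1.

## C Proof of Theorem 1

Lemmas 1–3 use only Assumption 1. They do not require $\mathcal C$ to be finite.

### C.1 Bound the Regret over $\mathcal B_T$

**Lemma 1 (Confidence bound).** *We have $\mathbb E|\mathcal B_T|\le3K$, and hence $\mathbb E[R(\mathcal B_T)]\le6Kls$.*

*Proof.* Fix $a$ and $t\ge3$. Write $V=V_t(a)$ and $\xi=\sum_{\tau<t:\,a_\tau=a}\eta_\tau x(a,c_\tau)$. Then $\hat\theta_t(a)-\theta(a)=V^{-1}(\xi-l^2\theta(a))$. By Cauchy–Schwarz and $V\succeq l^2I$,
$$|\hat r_t(a)-r(a,c_t)|\le\big(\|\xi\|_{V^{-1}}+ls\big)\hat\sigma_t(a).$$
For each $u\in\mathbb R^d$, conditioning successively on $\mathcal F_{t-1},\dots,\mathcal F_1$ and using Assumption 1.3 gives
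$$\mathbb E\exp\big(u^\top\xi-\tfrac12u^\top(V-l^2I)u\big)\le1.$$
Integrating over $u\sim\mathcal N(0,l^{-2}I)$ and completing the square, we obtain
$$\mathbb E\Big[\det(V/l^2)^{-1/2}\exp\big(\tfrac12\|\xi\|_{V^{-1}}^2\big)\Big]\le1.$$
Since $V\preceq tl^2I$, we have $\det(V/l^2)\le t^d\le f(t)^d$. Markov's inequality therefore gives
$$\mathbb P\big[\|\xi\|^2_{V^{-1}}>(2+d)\log f(t)\big]\le1/f(t).$$
Summing over $a$ and $t$,
$$\mathbb E|\mathcal B_T|\le2+K\int_2^\infty\frac{dt}{t\log^2t}=2+\frac K{\log2}\le3K.$$
Each time slot costs at most $2ls$, which gives the second claim. ∎

### C.2 Bound the Regret over $\mathcal D_T$

**Lemma 2 (Elliptical potential).** *For every $m\le T$,*
$$\sum_{t=1}^m\hat\sigma_t^2(a_t)\le2Kd\log(1+m).\tag{5}$$
*Consequently,*
$$\sum_{t=1}^Tt^{-1/4}\hat\sigma_t^2(a_t)\le10Kd.\tag{6}$$

*Proof.* The pull at time $t$ multiplies $\det V_t(a_t)$ by $1+\hat\sigma_t^2(a_t)$ and leaves the other arms' matrices unchanged. Since $u\le2\log(1+u)$ on $[0,1]$ and $V_{m+1}(a)\preceq(1+m)l^2I$,
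$$\sum_{t=1}^m\hat\sigma_t^2(a_t)\le2\sum_a\log\det\big(V_{m+1}(a)/l^2\big)\le2Kd\log(1+m).$$
So each partial sum of $\hat\sigma_t^2(a_t)$ is at most the corresponding partial sum of $2Kd/t$. By summation by parts, this comparison persists under the positive decreasing weights $t^{-1/4}$. The sum in (6) is therefore at most $2Kd\sum_{t\ge1}t^{-5/4}\le10Kd$. ∎

The next lemma is the main step.

**Lemma 3 (Last error).** *The time $L=\max(\mathcal D_T\cup\{1\})$ satisfies*
$$\mathbb E[L^{1/4}]\le\frac{172Kd\gamma^2}{\lambda_*}\qquad\text{and}\qquad\mathbb E[\log^2(eL)]\le16\Lambda^2 .$$

*Proof.* Let $w_t$ and $Z$ be as in (3). Then $1=w_1\ge w_2\ge\cdots$, and $\hat\sigma_t^2(a)\le w_t$ for every $a$. We will use the elementary inequalities $\log(et)\le4\log(et^{1/4})\le4t^{1/4}$.

*Upper bound on $\mathbb E[Z]$.* The matrices $V_t(a)$ are $\mathcal H_t$-measurable, and $c_t$ is independent of $\mathcal H_t$. Hence
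$$\mathbb E\big[\hat\sigma_t^2(a_t^*)\mid\mathcal H_t\big]=\sum_a\operatorname{tr}\big(V_t(a)^{-1}\Sigma_a\big)\ge\lambda_*l^2\sum_a\operatorname{tr}\big(V_t(a)^{-1}\big)\ge\lambda_*w_t.\tag{7}$$
Bound $\hat\sigma_t^2(a_t^*)$ by $1$ for $t\in\mathcal B_T$, and by (2) for the other $t$. With Lemma 1 and (6), this gives
$$\lambda_*\mathbb E[Z]\le\mathbb E\sum_{t=1}^T\frac{\hat\sigma_t^2(a_t^*)}{\sqrt t}\le\mathbb E|\mathcal B_T|+4\gamma\,\mathbb E\sum_{t=1}^Tt^{-1/4}\hat\sigma_t^2(a_t)\le3K+40Kd\gamma\le43Kd\gamma.$$

*Lower bound on $Z$.* We have $\gamma\log(eL)\,w_L\ge1$. This follows from (1) if $L\in\mathcal D_T$, and from $\gamma\ge1$ if $L=1$. The terms of $Z$ are nonincreasing, so its first $L$ terms give
$$Z\ge\sqrt L\,w_L\ge\frac{\sqrt L}{\gamma\log(eL)}\ge\frac{L^{1/4}}{4\gamma}.$$

Together, the two bounds prove the first claim. The function $u\mapsto\log^2(eu)$ is increasing and concave on $[1,\infty)$. By Jensen's inequality and $172e<500$,
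$$\mathbb E[\log^2(eL)]\le16\,\mathbb E\big[\log^2(eL^{1/4})\big]\le16\log^2\big(e\,\mathbb E[L^{1/4}]\big)\le16\Lambda^2.\qquad∎$$

Now let $|\mathcal C|=n$. Fix a pair $(a,c)$ that occurs as $(a_t,c_t)$ at exactly $m\ge1$ times $t\in\mathcal D_T$. Let $g\ge\Delta$ be its reward gap, and write $x=x(a,c)$. At the last such time $t$,
$$V_t(a)\succeq l^2I+(m-1)xx^\top\succeq m\,xx^\top.$$
Evaluating these quadratic forms at $V_t(a)^{-1}x$ gives $\hat\sigma_t^2(a)\ge m\hat\sigma_t^4(a)$, so $\hat\sigma_t^2(a)\le1/m$. By (1), the pair contributes $mg\le mg^2/\Delta\le\gamma\Delta\log(eL)$ to $R(\mathcal D_T)$. There are at most $Kn$ pairs, so Lemma 3 yields
$$\mathbb E[R(\mathcal D_T)]\le Kn\gamma\Delta\,\mathbb E[\log(eL)]\le4Kn\gamma\Delta\Lambda.\tag{8}$$

### C.3 Put Everything Together

Since $\mathbb E[R_T]=\mathbb E[R(\mathcal B_T)]+\mathbb E[R(\mathcal D_T)]$, Lemma 1 and (8) give the first bound of Theorem 1.

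It remains to change parameters. We have $\Sigma_a\succeq\bar\Phi_a\bar\Phi_a^\top/n$. As $\bar\Phi_a$ is square, $\bar\Phi_a\bar\Phi_a^\top$ and $\bar\Phi_a^\top\bar\Phi_a$ have the same eigenvalues. Hence $\lambda_*\ge\lambda_0/(nl^2)=d/(n\delta^2)$.

Put $C:=4(l^2s^2+6)$, so that $\gamma\le Cd/\Delta^2$, and let $Q:=dn(K+\delta^2)/\Delta^2$. Then $Kn\gamma\le CQ$ and $d\gamma/\lambda_*\le CQ$, so $\Lambda\le\log(500C^2Q^2)$. Using $\Delta\le2ls$ and $Q\le1+Q\log Q$, we conclude that
$$\mathbb E[R_T]\le6Kls+8ls\,CQ\log(500C^2Q^2)=O(K+Q\log Q).\qquad∎$$

## D Proof of Theorem 2

### D.1 Bound the Regret over $\mathcal D_T$

Every $t\in\mathcal D_T$ satisfies $t\le L$ and $\Delta_t\le\Delta_t^2/\Delta$. By (1) and (5),
$$R(\mathcal D_T)\le\gamma\Delta\log(eL)\sum_{t=1}^L\hat\sigma_t^2(a_t)\le2Kd\gamma\Delta\log^2(eL).$$
Lemma 3 then gives
$$\mathbb E[R(\mathcal D_T)]\le32Kd\gamma\Delta\Lambda^2.\tag{9}$$

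### D.2 Put Everything Together

Lemma 1 and (9) give the first bound of Theorem 2.

To change parameters, fix an arm $a$ and a unit vector $v$. Since
$$\sum_{i=1}^d\big(v^\top\phi_a^{(i)}\big)^2=v^\top\Phi_a\Phi_a^\top v\ge\lambda_0=4d\rho^2,$$
some $i$ has $|v^\top\phi_a^{(i)}|\ge2\rho$. On the corresponding event in (4), we have $c\in\mathcal C_a$ and $|v^\top x(a,c)|\ge\rho$. Thus $v^\top\Sigma_av\ge p\rho^2$, and so $\lambda_*\ge p\rho^2/l^2=p/(4\delta^2)$.

Keep $C=4(l^2s^2+6)$, and now let $Q:=d(2\delta^2+Kd)/(\Delta^2p)$. Then $Kd\gamma\le CQ$ and $\gamma/\lambda_*\le2CQ$, so $0<\Lambda\le\log(1000C^2Q^2)$. Using $\Delta\le2ls$ and $Q\le e+Q\log^2Q$, we conclude that
$$\mathbb E[R_T]\le6Kls+64ls\,CQ\log^2(1000C^2Q^2)=O(K+Q\log^2Q).\qquad∎$$
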